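# A Short Proof of Decomposition Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samuelson and Steiner (2025) show that estimating a mixture model by maximum likelihood is equivalent to splitting the sample into subsamples of least average misfit. We give a short proof under their assumptions: finitely many outcomes, a sample with full support, a compact set of primitive models, and some mixture with finite misfit. Multiplying the primitive models by the ratio of the sample to its best-fitting mixture reduces the claim to the well-specified case. The proof consists of one elementary inequality, applied to the sample and to each subsample. It uses no chain rule and no divergence between joint distributions. The number of latent types may be free or capped.

## 1 Introduction

A firm that studies its customers can ask which mixture of preference types best explains their choices. It can also ask how to divide the customers into segments, each well explained by a single type. Why should the two questions have the same answer?

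The main result of Samuelson and Steiner (2025), their Proposition 1, is that they do. This paper gives a simpler proof. As in their setting, there are finitely many outcomes, all of which appear in the sample, the candidate models form a compact set, and some mixture of them has finite misfit.

The result is evident when the analyst is well-specified. The sample is then an exact mixture of her models, and the components of that mixture are segments with no misfit. Our observation is that a change of units brings every analyst to this case. Let $r$ be the ratio of the sample to its best-fitting mixture, and multiply every model by $r$. Both objectives shift by the same constant, and the sample becomes an exact mixture of the rescaled models. A first-order condition shows that no rescaled model has total mass above one, so an exact fit still cannot be beaten.

The shortest earlier proof we know is Samuelson and Steiner's own. It introduces a third problem, over pairs of joint distributions of outcomes and types. It then expands the objective of that problem by two chain rules and minimizes out a different variable after each. We replace the third problem and both expansions with one derivative and the bound $\ln y\le y-1$.

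When the number of types is free, the same inequality also gives the three properties that they derive from the equivalence:

1. *Coherence:* The estimate and the decomposition classify observations alike, because $r$ cancels from Bayes' rule.
2. *Robustness:* Reweighting the optimal subsamples preserves their optimality, because the same $r$ still certifies it.
3. *Simplicity:* Distinct subsamples are fitted by distinct models, because multiplication by $r$ is one-to-one. Some optimum uses no more types than there are outcomes.

Section 3 proves the equivalence when the number of types is capped. Section 4 credits the ingredients of the proof, which are classical. Appendix A contains the proofs.

## 2 Latent Representations

### 2.1 Misspecified Learning

#### 2.1.1 Mixture Model

The *sample* is a distribution $q_0$ with full support on a finite set $X$. The analyst has a nonempty compact set $\mathcal P_X\subseteq\Delta(X)$ of *primitive models* and a set $Z$ of labels for latent types. Write

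$$\mathrm{KL}(s\|\pi)=\sum_{x:\,s(x)>0}s(x)\ln\frac{s(x)}{\pi(x)},$$

which is infinite if $\pi(x)=0<s(x)$ for some $x$. Products and ratios of vectors on $X$ are taken coordinate by coordinate. The *mass* of a vector is the sum of its coordinates.

A *mixture model* $p=(w_z,p_z)_z$ consists of a discrete distribution $w$ on $Z$ and primitive models $p_z\in\mathcal P_X$. In Samuelson and Steiner's notation, $w_z=p(z)$ and $p_z=p(\cdot\mid z)$. Labels with $w_z=0$ are ignored throughout.

The model predicts the distribution $\bar p=\sum_z w_zp_z$. Maximizing the log-likelihood $\mathrm E_{q_0}\ln\bar p$ is the same as minimizing the *misfit*, which gives the *model-fitting problem*

$$\min_p\ \mathrm{KL}(q_0\|\bar p).\tag{1}$$

We assume throughout that some mixture model has finite misfit.

Samuelson and Steiner take the candidate predictions to be the whole convex hull $\operatorname{co}(\mathcal P_X)$; see their footnotes 3 and 4. We say that the number of types is *free* if every point of this hull is the prediction of some mixture model. By Carathéodory's theorem, this holds whenever $|Z|\ge|X|$. Section 3 covers all remaining cases.

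**Example 1.1** (Three Products). Customers choose among three products, with frequencies $q_0=(\frac16,\frac34,\frac1{12})$. A seller considers three types, each indifferent between two of the products:

$$p_1=(\tfrac12,\tfrac12,0),\qquad p_2=(0,\tfrac12,\tfrac12),\qquad p_3=(\tfrac12,0,\tfrac12).$$

She is misspecified, since no mixture gives the second product a share above one half. ▲

#### 2.1.2 Misspecification Cost

The *misspecification cost* of a distribution $s$ is

$$c(s)=\min_{\pi\in\mathcal P_X}\mathrm{KL}(s\|\pi).$$

The minimum, possibly infinite, is attained by compactness and lower semicontinuity. We call a minimizer a *best fit* of $s$. Equivalently, a best fit maximizes $\mathrm E_s\ln\pi$ over $\mathcal P_X$.

### 2.2 Sample Decomposition

A *decomposition* $q=(w_z,q_z)_z$ consists of a discrete distribution $w$ on $Z$ and *subsamples* $q_z\in\Delta(X)$ with $\sum_z w_zq_z=q_0$. The *sample-decomposition problem* is

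$$\min_q\ \sum_z w_z\,c(q_z).\tag{2}$$

**Definition 1.** *A mixture model $p$ **fits** a decomposition $q$ if they have the same weights and each $p_z$ is a best fit of $q_z$. If, in addition, $q$ solves (2), the pair is an **optimal latent representation**.*

The first conclusion below is Samuelson and Steiner's Proposition 1.

**Proposition 1** (Decomposition Equivalence). *Suppose the number of types is free. A mixture model solves (1) if and only if it fits a decomposition that solves (2).*

*Moreover, the two problems have the same value. If $m$ is the prediction of a solution of (1) and $r=q_0/m$, then*

$$(w_z,p_z)_z\ \longmapsto\ (w_z,rp_z)_z$$

*is a bijection between their solutions, and $p_z$ is the only best fit of $rp_z$.*

We allow two labels to share a primitive model or a subsample. Samuelson and Steiner pool labels that share a subsample. Since $p_z=p_{z'}$ exactly when $rp_z=rp_{z'}$, the bijection also holds when repeated labels are pooled on both sides.

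The proposition rests on one inequality.

**Lemma 1** (Rescaling). *Let $M\subseteq\Delta(X)$ be compact and convex, and suppose it contains a distribution with full support. Let $m$ maximize $\mathrm E_{q_0}\ln m$ over $M$, and put $r=q_0/m$. For every $\pi\in M$, the vector $r\pi$ has mass at most one, and for every $s\in\Delta(X)$,*

$$\mathrm{KL}(s\|\pi)\ \ge\ \mathrm E_s\ln r,\qquad\text{with equality if and only if } s=r\pi.\tag{3}$$

The right side of (3) is linear in $s$ and does not involve $\pi$. It therefore gives the same lower bound, $\mathrm E_{q_0}\ln r$, whether we apply it to the whole sample or average it over subsamples. In both cases, the bound is attained exactly when the rescaled models reproduce the data. Appendices A.1 and A.2 give the complete proof.

**Example 1.2** (Rescaling the Three Types). Take $m=\frac23p_1+\frac13p_2=(\frac13,\frac12,\frac16)$. Then $r=(\frac12,\frac32,\frac12)$ and

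$$rp_1=(\tfrac14,\tfrac34,0),\qquad rp_2=(0,\tfrac34,\tfrac14),\qquad rp_3=(\tfrac14,0,\tfrac14).$$

No mass exceeds one, which is the first-order condition for $m$ to maximize the concave log-likelihood. The first two vectors are distributions, and $q_0=\frac23rp_1+\frac13rp_2$. They are the seller's optimal segments. The third has mass one half, so it equals no subsample and the third type goes unused. ▲

### 2.3 Optimal Latent Representations

We now recover Samuelson and Steiner's Corollaries 1–4. In this subsection the number of types is free and $(p,q)$ is an optimal latent representation.

#### 2.3.1 Coherence

The joint distributions $p(x,z)=w_zp_z(x)$ and $q(x,z)=w_zq_z(x)$ satisfy $q(x,z)=r(x)p(x,z)$. The factor $r(x)$ cancels when we condition on $x$.

**Corollary 1.** *The model and the decomposition satisfy $q(z)=p(z)$ and $q(z\mid x)=p(z\mid x)$.*

#### 2.3.2 Robustness

Inequality (3) holds for every distribution $s$, so it remains available when the sample changes. Appendix A.3 uses it in place of the original convexification argument.

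**Corollary 2.** *Let $w'$ be a distribution with $\operatorname{supp}w'\subseteq\operatorname{supp}w$. Then $(w'_z,p_z)_z$ and $(w'_z,q_z)_z$ form an optimal latent representation of the sample $q_0'=\sum_z w'_zq_z$.*

#### 2.3.3 Simplicity

By Carathéodory's theorem, $m$ is a mixture of at most $|X|$ primitive models. Rescaling that mixture gives the first claim below. The second follows from $q_z=rp_z$.

**Corollary 3.** *Some optimal latent representation uses at most $|X|$ types. In every optimal latent representation, distinct subsamples are fitted by distinct primitive models, so there are at most $|\mathcal P_X|$ distinct subsamples.*

## 3 Constrained Number of Types

An analyst with few labels may be unable to reach all of $\operatorname{co}(\mathcal P_X)$, and her set of predictions need not be convex. It becomes convex once each label is assigned a primitive model. Appendix A.4 applies Lemma 1 to each such assignment.

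**Proposition 2** (Equivalence with Finitely Many Types). *Let $Z$ be finite, of any size, and suppose that some mixture model on $Z$ has finite misfit. A mixture model $p$ solves (1) if and only if it fits a decomposition that solves (2). That decomposition has subsamples $q_z=(q_0/\bar p)\,p_z$, and the two problems have the same value.*

Propositions 1 and 2 together cover every label set $Z$, and each follows directly from Lemma 1.

Samuelson and Steiner also restrict the decompositions that the analyst may consider. Their Proposition 3 treats that variant, in which the likelihood is replaced by a different objective. We do not reprove it.

## 4 Literature

The equivalence and the three properties are due to Samuelson and Steiner (2025), who credit the bound of $|X|$ types to Lindsay (1983). Their proof minimizes a divergence between joint distributions over both arguments. This device is familiar from Blahut (1972), Csiszár and Tusnády (1984), and Neal and Hinton (1998).

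Closely related equivalences link mixture estimation to rate-distortion theory (Banerjee et al., 2004) and to entropic optimal transport (Rigollet and Weed, 2018). Vayer and Lasalle (2025) give a concise account of the latter. Like Rigollet and Weed, they combine the Gibbs variational principle with a chain rule. In rational inattention, the counterpart is Lemma 2 of Matějka and McKay (2015). Engh (2026) extends it to general choice sets, using the first-order condition together with existence and duality theorems for entropic transport.

The ingredients of our Lemma 1 are known. The mass bound is Lindsay's (1983) gradient condition and the optimality condition for log-optimal portfolios (Bell and Cover, 1980). The ratio $r$ is the numeraire e-variable of Larsson et al. (2025). Combining such multipliers with $\ln y\le y-1$ is the classical way to bound a rate-distortion function from below (Gallager, 1968; Berger, 1971), and this is the closest precedent for our argument.

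The relation $q_z=rp_z$ corresponds to the invariant likelihood ratio property of Caplin and Dean (2013) and Caplin et al. (2019). Rescaling coordinates so that the maximizer of a product lies on a standard hyperplane goes back to Nash (1950). Armenter et al. (2024) develop the corresponding geometry for rational inattention.

Our contribution is to show that this one inequality settles both of Samuelson and Steiner's problems at once. Their proof is already brief, so the gain lies mainly in the steps removed. We need no divergence between joint distributions, no chain rule, and no posterior over types. In exchange, we take one derivative at a maximum likelihood mixture. That step also shows that optimal subsamples have unique best fits when the number of types is free, and it makes convexification unnecessary for robustness.

## 5 Summary

After her models are multiplied by the ratio of the sample to its best-fitting mixture, a misspecified analyst can reproduce the data exactly, and she can do no better. An exact fit by a mixture is the same thing as a decomposition into its components. Under the assumptions of Section 2.1, this proves the equivalence of mixture estimation and sample decomposition. With a free number of types, it also yields coherence, robustness, and simplicity.

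## A Proofs

### A.1 Proof of Lemma 1

The maximizer $m$ exists by compactness and upper semicontinuity. It has full support because the maximum is finite, so $r$ is finite and positive.

The function $t\mapsto\mathrm E_{q_0}\ln\big((1-t)m+t\pi\big)$ on $[0,1]$ is maximized at $t=0$. Its derivative there is $\sum_x r(x)\pi(x)-1$, so $r\pi$ has mass at most one.

If $\pi$ vanishes somewhere on the support of $s$, then $\mathrm{KL}(s\|\pi)=\infty$ and $s\ne r\pi$. Otherwise, summing over that support and using $\ln y\le y-1$,

$$\mathrm E_s\ln r-\mathrm{KL}(s\|\pi)=\sum s(x)\ln\frac{r(x)\pi(x)}{s(x)}\ \le\ \sum r(x)\pi(x)-1\ \le\ 0.$$

Equality holds exactly when $r\pi=s$ on the support of $s$. The mass bound then forces $r\pi=s$ everywhere. ∎

### A.2 Proof of Proposition 1

Apply Lemma 1 to $M=\operatorname{co}(\mathcal P_X)$, and put $v=\mathrm E_{q_0}\ln r$.

*Models.* By (3) with $s=q_0$ and $\pi=\bar p$, every misfit is at least $v$, with equality exactly when $\sum_z w_z\,rp_z=q_0$. A model with prediction $m$ attains this bound. The vectors $rp_z$ have mass at most one, so if they average to $q_0$, they all have mass one. Hence $p$ solves (1) if and only if $(w_z,rp_z)_z$ is a decomposition.

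*Decompositions.* By (3) with $s=q_z$, we have $c(q_z)\ge\mathrm E_{q_z}\ln r$. Equality holds exactly when $q_z=rp_z$ for some $p_z\in\mathcal P_X$, which is then the only best fit of $q_z$. Averaging over $z$, every decomposition costs at least $v$, with equality exactly when it has the form $(w_z,rp_z)_z$.

The solutions of (2) are therefore the rescaled solutions of (1), and each is fitted only by the model from which it came. ∎

### A.3 Proof of Corollary 2

Keep the original $r$. By (3), the misfit of any model to $q_0'$ and the cost of any decomposition of $q_0'$ are both at least $\mathrm E_{q_0'}\ln r$. The reweighted model and decomposition attain this bound, because $q_0'=r\sum_z w'_zp_z$ and $q_z=rp_z$. Each $p_z$ remains a best fit of $q_z$. ∎

### A.4 Proof of Proposition 2

Writing out the definition of $c$, problem (2) minimizes

$$B=\sum_z w_z\,\mathrm{KL}(q_z\|p_z)$$

over decompositions and lists $(p_z)_{z\in Z}$ of primitive models. When the minimum is finite, the minimizers are exactly the optimal latent representations.

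Fix a list. If all its members vanish at some outcome, then both the misfit and $B$ are identically infinite. Otherwise, apply Lemma 1 to $M=\operatorname{co}\{p_z:z\in Z\}$ and put $v=\mathrm E_{q_0}\ln r$. Then (3) and the mass bound give, as in A.2:

- The misfit is at least $v$, with equality exactly when $(w_z,rp_z)_z$ is a decomposition. This holds exactly when $\bar p=m$, so the bound is attained.
- $B\ge v$, with equality exactly when $q_z=rp_z$ for every label in use.

Thus, for every list, the misfit and $B$ have the same minimum. When it is finite, they attain it at the same weights, with $q_z=(q_0/\bar p)\,p_z$. It is finite for some list by assumption, so minimizing over lists proves the proposition. ∎
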